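# The Price of Mini-Batch Updates in Rank-One Factorization Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a factorization bandit must pay for updating its model in only $B$ mini-batches. The model has one latent dimension, no observed features and Gaussian noise. Its $n$ users arrive uniformly at random, and its $n$ items appear in uniformly random candidate lists of size $K$, with $2\le K\le\sqrt n$ and horizon $T\ge nK^4$. Up to polylogarithmic factors and a shift of $B$ by $O(\log\log T)$, the minimax regret is $\sqrt{nT}\,K^{1/(4B)}$ when update times are chosen adaptively, and $\sqrt{nT}\,K^{1/(4(1-\ln 2)B)}$ when they are fixed in advance. For $K=\lfloor\sqrt n\rfloor$ and $T=n^3$, order $\log T/\log\log T$ batches are therefore necessary and sufficient for regret $\tilde O(\sqrt{nT})$, although $O(\log\log T)$ suffice if either factor is known. The lower bounds hold for all algorithms. The matching algorithm is not computationally efficient.

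## Introduction

Factorization bandits learn latent user and item vectors while making recommendations. FactorUCB (Wang, Wu, and Wang 2017) alternates between the two estimates after every interaction. Because this is expensive, its authors propose mini-batch updates at some cost in regret, and leave that direction open.

Existing theory suggests that the cost is negligible. If either factor is known, the problem is a linear contextual bandit. With i.i.d. contexts, such a bandit attains near-optimal regret with $O(\log\log T)$ updates on a fixed schedule (Zhang, Ji, and Zhou 2021).

We show that this fails when both factors are unknown, even at rank one and with the uniformly random candidate lists used in FactorUCB's simulations. To learn a user's taste, the system must show items on which users disagree. To recognize those items, it must already know something about the users. One update can enlarge the stock of recognized items by only a limited factor, however the data are processed.

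We also give an algorithm that attains this growth rate. For equally many users and items, lists of size $K\le\sqrt n$ and horizons $T\ge nK^4$, this determines the penalty for mini-batching, including the leading constant in its exponent. The constant differs between fixed and adaptive schedules.

## Related work

For multi-armed bandits, order $\log\log T$ batches suffice for near-minimax regret, and fixed and adaptive schedules have the same rates up to logarithmic factors (Cesa-Bianchi, Dekel, and Shamir 2013; Perchet et al. 2016; Gao et al. 2019). The same number suffices for linear and nonparametric models with i.i.d. contexts (Ruan, Yang, and Zhou 2021; Zhang, Ji, and Zhou 2021; Jiang and Ma 2024). The general reduction of Simchi-Levi and Xu (2022) also uses $O(\log\log T)$ updates, but gives $\tilde O(\sqrt{KnT})$ here. More batches are known to be necessary under adversarial contexts (Han et al. 2020) or limited memory (Huang et al. 2026). Our example uses neither.

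With every item always available, Lee et al. (2023) obtain regret $\tilde O(\sqrt{nT})$ for a fixed number of user clusters, and Jedra et al. (2024) obtain $\tilde O(n^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices of fixed rank.

The closest idea to our lower bound comes from numerical linear algebra. Simchowitz, El Alaoui, and Recht (2018) and Kacham and Woodruff (2023) bound the growth, per round of queries, of an algorithm's overlap with a planted vector. The latter obtain an $\Omega(\log n/\log\log n)$ round bound for matrix recovery. We follow this per-round strategy. Their queries are linear measurements of one matrix with fixed noise, whereas we observe single entries with fresh noise, so a different information inequality is needed.

Our algorithm borrows exhaustive support search from sparse PCA (Berthet and Rigollet 2013), and elimination with an optimal design from Kiefer and Wolfowitz (1960) and Dudík et al. (2011).

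## Methodology

### Interactive Recommendation in Mini-Batches

There are $n$ users and $n$ items. At trial $t$, a uniformly random user $u_t$ arrives with a uniformly random $K$-subset $\mathcal D_t$ of the items. The learner selects $a_t\in\mathcal D_t$ and observes

$$r_t=\theta_{u_t}v_{a_t}+\eta_t,\qquad \eta_t\sim N(0,1),\tag{1}$$

where $\theta,v\in[-1,1]^n$ are unknown. All users, lists and noises are drawn independently. This is FactorUCB's reward model with $d=0$, $l=1$ and $\mathbf W=\mathbf I$. The regret is

$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_{a\in\mathcal D_t}\theta_{u_t}v_a-\theta_{u_t}v_{a_t}\Big).$$

A $B$-batch learner has update times $0=t_0\le t_1\le\dots\le t_B=T$. Its selections in batch $j$, the interval $(t_{j-1},t_j]$, use no reward observed after $t_{j-1}$. The schedule is *fixed* if the times are deterministic, and *adaptive* if $t_j$ is chosen at time $t_{j-1}$.

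Throughout, $2\le K\le\sqrt n$ and $T\ge nK^4$. We put $L=\lceil C_0\ln T\rceil$ for a large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants independent of $C_0$. Tildes hide a fixed power of $L$.

Both bounds are governed by one quantity. For $s_1\le\dots\le s_j$, let

$$\Phi(\epsilon)=\frac{s_j\epsilon^2}{n}\prod_{i<j}\max\Big\{1,\frac{s_i\epsilon^2}{n}\Big\}^2.\tag{2}$$

The *resolution* $\rho(s_1,\dots,s_j)$ is the positive solution of $\Phi(\epsilon)=K$. It lies between $\sqrt{n/s_j}$ and $\sqrt{nK/s_j}$.

### A Hard Example

Draw independently

$$\theta_u\sim\mathrm{Unif}\{-1,1\},\qquad z_a\sim\mathrm{Bernoulli}(1/K),\qquad v_a=\epsilon z_a,\tag{3}$$

with $\epsilon\le1/3$. A typical list contains about one *informative* item, meaning one with $z_a=1$.

The intuition for Eq (2) is as follows. Suppose a batch of length $s$ shows informative items in a fraction $p$ of its trials, and put $\lambda=s\epsilon^2/n$. Each user's sign is learned at signal-to-noise ratio $\lambda p$. Testing one item on such users takes about $1/(\lambda p\epsilon^2)$ trials, so the batch can test a fraction $\lambda^2p$ of the items. Thus $p$ starts at $1/K$, grows by a factor $\lambda^2$ per update, and must reach $1/\lambda$ before the signs are known. The next lemma is the rigorous version.

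**Lemma 1** *Let $j\ge1$ and $nK\le s_1\le\dots\le s_{j+1}\le T$. If a learner always has $t_i\le s_i$ for $i\le j$ and $t_{j+1}\ge s_{j+1}$, then on some instance*

$$R(T)\ge c\,s_{j+1}\,\rho(s_1,\dots,s_j)/L.$$

*If it always has $t_1\ge s$, then on some instance $R(T)\ge cs$. Both claims hold even if the learner sees all users and lists in advance and its update times are arbitrary stopping times.*

### A Bandit Solution with Few Updates

The algorithm takes batch lengths $nK^2\le\ell_1\le\ell_2\le\cdots$ and stops at trial $T$. In batch $j$ it explores on a set $U_j$ of *undecided* users, initially everyone. Other users belong to *groups* whose members are believed to share a sign.

**Sampling.** Batch $j$ is cut into $L^2$ *slots*, each with $L$ *blocks* of $b_j=\lfloor\ell_j/L^3\rfloor$ trials. A slot *samples* an item set $I$ by showing undecided users a uniformly random item of $\mathcal D_t\cap I$. If this set is empty, or the trial is unused, they receive any listed item. Each item of $I$ is shown with the same known probability

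$$\pi(I)\ge\tfrac12\min\{K/n,\,1/|I|\}.\tag{4}$$

**Probes.** A *probe* is a set $I$ with a nonzero vector $g\in\{0,\pm1\}^n$ supported in $I$. Write $|g|$ for its support size and $q=\pi(I)|g|$. From one block sampling $I$ and another sampling a set $J$, form respectively

$$X_u=\frac n{b_j}\sum_t\mathbf 1[u_t=u]\,g_{a_t}r_t,\qquad Y_a=\frac1{b_j\pi(J)}\sum_t\mathbf 1[a_t=a]\,X_{u_t}r_t,$$

with $X_u=0$ for $u\notin U_j$. Let $\hat X_u$ and $\hat Y_a$ be the medians over the $L$ disjoint pairs of blocks in two slots.

**Threads.** A *thread* is a pair $(k,\epsilon)$ of integer powers of two with $1\le k\le n/K$ and $1/T\le\epsilon\le x$, where $x=kK/n$. It guesses the number of informative items and the regret scale. Define

$$\lambda_j=\frac{\ell_j\epsilon^2}{L^{12}n},\qquad p_j=\min\Big\{1,\ \frac1K\prod_{i<j}\max\{1,\lambda_i\}^2\Big\}.$$

The thread is *active* once $\lambda_j\ge1$. Let $J(p)$ denote a fresh, uniformly random item set of size $\min\{n,\lceil L\lceil pk\rceil n/k\rceil\}$. There are enough slots to give three to each thread and keep one *common slot*, which samples the set of all items.

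**Algorithm 1** Bootstrap and Eliminate

In batch $j$, each active thread performs steps 1–3, and then each group performs step 4.

1. **Seed** (first active batch only). Sample $I=J(1/K)$ in one block. Consider every $g$ supported in $I$ with $|g|=\lceil k/K\rceil$, and put $\nu=\lfloor b_jq/(4n)\rfloor$. For each $u\in U_j$, list the values $g_{a_t}r_t$ at trials with $u_t=u$ and $g_{a_t}\ne0$. Discard $g$ if some list has fewer than $2\nu$ entries. Otherwise let $A_u,A'_u$ average the first and second $\nu$ entries. The probe is $(I,g)$, where $g$ maximizes $Q(g)=\frac1n\sum_{u\in U_j}A_uA'_u$ (any $g$ if all are discarded).

2. **Release.** Sample the probe's set in a second slot. With $\delta=\sqrt{8nq/b_j}$, users with $\hat X_u>\delta$ form a new group, and users with $\hat X_u<-\delta$ form another. A user released by several threads joins only one group.

3. **Grow.** If $p_j=1$, keep the probe. Otherwise sample $J=J(p_{j+1})$ in a third slot. The next probe consists of the $\lceil p_{j+1}k\rceil$ items of $J$ with largest $|\hat Y_a|$, with $g_a=\operatorname{sign}\hat Y_a$.

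4. **Eliminate.** A group $G$ has a surviving set $\mathcal A(\mathcal D)\subseteq\mathcal D$ for each list, and a randomized rule for selecting from it. Let $\pi_a$ be the probability that the rule selects $a$ from a random list. A new group starts with $\mathcal A(\mathcal D)=\mathcal D$ and $\pi_a=1/n$. Let $\hat f_a$ be the median, over blocks of the common slot, of $(b_j\pi_a)^{-1}\sum_t\mathbf 1[u_t\in G,a_t=a]r_t$. Put $\delta_a=\sqrt{8/(b_j\pi_a)}$. Remove $a$ from $\mathcal A(\mathcal D)$ if $\hat f_a+\delta_a<\hat f_{a'}-\delta_{a'}$ for some $a'\in\mathcal A(\mathcal D)$. Throughout the next batch, use the rule maximizing $\sum_a\ln\pi_a$, summed over items that survive in some list.

Every sampled set is known when the batch begins, so all estimates can be computed at its end.

**Lemma 2** *Outside a failure event of probability at most $1/T$, the following holds for all $j\ge1$. Given the first $j$ batches, each trial of batch $j+1$ of Algorithm 1 has expected regret at most $CjL^7\rho(\ell_1,\dots,\ell_j)$.*

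### Regret Analysis

Let $R_{\rm ad}(B)$ and $R_{\rm fix}(B)$ be the minimax regrets with adaptive and fixed schedules. Let $R_{\rm dbl}$ be the minimax regret under the doubling schedule $t_j=\min\{2^j,T\}$.

**Theorem 1** *In model (1), let $2\le K\le\sqrt n$, $T\ge nK^4$ and $\alpha=1/(4(1-\ln2))\approx0.815$. There is $B_0=O(\ln\ln T)$ such that*

$$\frac cL\sqrt{nT}\,K^{1/(4B-6)}\le R_{\rm ad}(B)\le\tilde O\big(\sqrt{nT}\,K^{1/(4(B-B_0))}\big),\tag{5}$$

$$\frac cL\sqrt{nT}\,K^{\alpha/B}\le R_{\rm fix}(B)\le\tilde O\big(\sqrt{nT}\,K^{\alpha/(B-B_0)}\big).\tag{6}$$

*The lower bounds hold for $B\ge2$ and the upper bounds for $B\ge B_0+1$. Moreover,*

$$R_{\rm dbl}=\tilde\Theta\big(\sqrt{nT}\;2^{\frac12\sqrt{\log_2K}}\big).\tag{7}$$

Full proofs are in the supplementary material. The theorem has three main consequences.

First, take $K=\lfloor\sqrt n\rfloor$ and $T=n^3$. Regret $\tilde O(\sqrt{nT})$ then requires $\Omega(\log T/\log\log T)$ batches, and this order suffices. If either factor is revealed, $\lceil\log_2\log_2T\rceil+1$ batches give the same regret (Zhang, Ji, and Zhou 2021, Corollary 1). Learning both factors thus takes exponentially more updates. For comparison, the bound stated for FactorUCB reads $\tilde O(n\sqrt T)$ here, with $T$ updates and a proper initialization. Our learners receive no initialization.

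Second, the placement of updates matters. When $B\ge\max\{2B_0,\sqrt{\ln K}\}$, both (5) and (6) are tight up to polylogarithmic factors. A fixed schedule needs $1/(1-\ln2)\approx3.26$ times as many batches as an adaptive one to reach the same exponent. For the parameters above, doubling uses more updates than necessary and still loses more than any power of $\log T$.

Third, the lower bounds extend to all $d\ge0$ and $l\ge1$ by padding with zeros. They also extend to every influence matrix $\mathbf W$ with self-weights at least $2/3$. In that case the map $\theta\mapsto(\theta^{\mathsf T}\mathbf w_u)_u$ shrinks the sup norm by at most a factor 3. Every vector in $\{\pm1/3\}^n$ therefore has a preimage in $[-1,1]^n$, and $v=3\epsilon z$ reproduces (3). The upper bounds hold for every $\mathbf W$ when $d=0$ and $l=1$, since the mean rewards keep the form (1).

## Conclusions

We found the regret cost of mini-batch updates for rank-one factorization bandits with equally many users and items, uniform arrivals, short random lists and long horizons. The cost arises because each factor can be learned only as fast as knowledge of the other permits. We do not give matching bounds for higher rank, observed features, or unequal numbers of users and items. Our algorithm searches over exponentially many supports, and we leave open whether a polynomial-time algorithm can attain the same trade-off.

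## Supplementary Material

### Proof of Lemma 1

We average over the prior (3). The oracle's expected reward per trial is

$$\tfrac\epsilon2\big(1-(1-1/K)^K-K^{-K}\big)\ge\epsilon/4.$$

The learner's expected reward in its first batch is zero. Taking $\epsilon=1/3$ proves the second claim.

**Step 1: balanced arrivals.** Call the sequence $(u_t,\mathcal D_t)$ *balanced* if, for every $s\in[nK,T]$, among trials $t\le s$:

- each user arrives at most $Ls/n$ times;
- each item is listed at most $LsK/n$ times;
- each item is listed for each given user at most $Ls/(nK)$ times.

Each threshold is at least $L$ and at least $L$ times the mean of its binomial count. The third uses $K^2\le n$. By Chernoff's bound, the sequence is balanced with probability at least $0.99$. Fix a balanced sequence and the learner's internal randomness.

**Step 2: information about users.** Let $\tau\le s$ be a stopping time, where $nK\le s\le T$, and put $S=\sum_{t\le\tau}z_{a_t}$. Define

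$$H_{ua}(t)=\epsilon\sum_{t'\le t}\mathbf 1[u_{t'}=u,a_{t'}=a]\,r_{t'},\qquad G_u(t)=\sum_az_aH_{ua}(t).$$

Given $z$ and the first $t$ rewards, $\theta_u$ has mean $m_u(t)=\tanh G_u(t)$. This is a martingale, and its increment is at most $\epsilon z_{a_t}|r_t|\mathbf 1[u_t=u]$ in absolute value. Rewards have conditional second moment at most 2, so

$$\sum_u\mathbb E\,m_u(\tau)^2\le2\epsilon^2\,\mathbb ES.\tag{8}$$

**Step 3: information about items.** Let $P_{a,i}$ be the law of $(z_{-a},r_1,\dots,r_\tau)$ given $z_a=i$, and let $\mathrm{KL}_a=\mathrm{KL}(P_{a,0}\|P_{a,1})$. We claim that

$$\sum_a\mathrm{KL}_a\le CL^2\epsilon^4\,\frac sn\Big(\mathbb ES+\frac sK\Big).\tag{9}$$

Given $z$ and the past, the next reward has the standard normal density $\varphi$ if $z_{a_t}=0$. Otherwise, with $G=G_{u_t}(t-1)$, its density is

$$\psi_G(y)=\varphi(y)e^{-\epsilon^2/2}\frac{\cosh(G+\epsilon y)}{\cosh G}.$$

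Changing $z_a$ from 0 to 1 replaces $G$ by $G+H$, where $H=H_{u_ta}(t-1)$. Two cases contribute to the chain rule.

If $a_t=a$, let $Z\sim N(0,1)$. The heat equation and $(\ln\cosh)''=1-\tanh^2$ give

$$\mathrm{KL}(\varphi\|\psi_{G+H})=\frac12\int_0^{\epsilon^2}\mathbb E\tanh^2(G+H+\sqrt yZ)\,dy\le\epsilon^2(\tanh^2G+H^2+\epsilon^2).$$

If $a_t\ne a$ and $z_{a_t}=1$, both densities are mixtures of $\varphi_\pm=\varphi(\cdot\mp\epsilon)$, with weights differing by at most $|H|/2$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(\psi_G\|\psi_{G+H})\le\frac{H^2}4\int\frac{(\varphi_+-\varphi_-)^2}{\min\{\varphi_+,\varphi_-\}}\le\frac{H^2}2(e^{4\epsilon^2}-1)\le C\epsilon^2H^2.$$

Since $\Pr(z_a=0)\ge1/2$, we obtain, with processes evaluated at $t-1$,

$$\sum_a\mathrm{KL}_a\le C\epsilon^2\,\mathbb E\sum_{t\le\tau}\Big[m_{u_t}^2+\epsilon^2+(1-z_{a_t})H_{u_ta_t}^2+z_{a_t}\sum_a(1-z_a)H_{u_ta}^2\Big].$$

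Each $m_u^2$ is a submartingale. By balance and (8), the expected sum of the first term is at most $2L\epsilon^2(s/n)\mathbb ES$.

For the other terms, draw in advance a noise sequence for each user-item pair. Let $M$ be the maximum, over pairs and $i\le T$, of the squared $i$th partial sum divided by $i$. A union bound gives $\mathbb E(M-L)_+\le4n^2Te^{-L/2}\le1/K$. When $z_a=0$, $H_{ua}^2$ is at most $\epsilon^2M$ times the number of plays of $(u,a)$. The two middle terms thus contribute at most

$$s\epsilon^2\Big(1+\frac{Ls}{nK}\,\mathbb EM\Big)\le\frac{3L^2\epsilon^2s^2}{nK}.$$

The last contributes at most $\epsilon^2(Ls/n)\,\mathbb E[MS]\le\epsilon^2(Ls/n)(L\,\mathbb ES+s/K)$. This proves (9).

**Step 4: growth per update.** Let $a_t^{(i)}$ be the selection the learner would make at trial $t$ if batch $i$ never ended. It is determined by the rewards up to $t_{i-1}$, and equals $a_t$ for $t\le t_i$. Put

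$$F_i=\frac1{s_i}\,\mathbb E\sum_{t\le s_i}z_{a_t^{(i)}}.$$

Then $F_1\le1/K$. For $\tau=t_i$ with $i\le j$, we have $\mathbb ES\le s_iF_i$.

Let $N_a$ count the trials $t\le s_{i+1}$ with $a_t^{(i+1)}=a$. Balance gives $N_a\le Ls_{i+1}K/n$. Any two densities satisfy $f_1\le2f_0+2(\sqrt{f_1}-\sqrt{f_0})^2$ and $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\mathrm{KL}(f_0\|f_1)$. Taking $\tau=t_i$, we get

$$\mathbb E[N_a\mid z_a=1]\le2\,\mathbb E[N_a\mid z_a=0]+\frac{2Ls_{i+1}K}n\,\mathrm{KL}_a.$$

Sum over $a$, divide by $Ks_{i+1}$, and use $\sum_a\mathbb E[N_a\mid z_a=0]\le2s_{i+1}$. By (9),

$$F_{i+1}\le\frac4K+CL^3\Big(\frac{s_i\epsilon^2}n\Big)^2\Big(F_i+\frac1K\Big).$$

Choose $\epsilon=c_1\rho/L$, where $\rho=\rho(s_1,\dots,s_j)$ and $c_1$ is a small constant. Induction gives

$$F_i\le\frac8K\prod_{i'<i}\max\{1,s_{i'}\rho^2/n\}^2.$$

By the definition of $\rho$, it follows that $s_j\rho^2F_j/n\le8$.

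**Step 5: regret.** All selections up to $s_{j+1}$ are determined at time $t_j$. By balance, Cauchy–Schwarz and (8), their expected total reward is at most

$$\epsilon\sum_{t\le s_{j+1}}\mathbb E|m_{u_t}(t_j)|\le\epsilon Ls_{j+1}\sqrt{2\epsilon^2s_jF_j/n}\le4c_1\epsilon s_{j+1}.$$

Unbalanced sequences add at most $0.01\,\epsilon s_{j+1}$. The oracle earns at least $\epsilon s_{j+1}/8$ on these trials, and later regret is nonnegative. The lemma follows for small $c_1$. ∎

### Proof of Lemma 2

The median of $L$ i.i.d. estimates lies within two standard deviations of their mean, except with probability $e^{-L/8}$. We apply this fact and Chernoff bounds conditionally on earlier batches. Given those batches and the sampled sets, distinct blocks are independent. Each failure event below has probability at most $Cne^{-L/8}$, and there are polynomially many in $T$. Their union has probability at most $1/T$, and we argue outside it.

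**Step 1: the regret scale.** Let $h_k$ be the $k$th largest $|v_a|$. Let $\omega$ be the maximum of $(kK/n)h_k$ over powers of two $1\le k\le n/K$, attained at $k^*$. The largest such $k$ has $h_k\le2\omega$. Each earlier range of ranks $[k,2k)$ has total magnitude at most $\omega n/K$. Hence

$$\sum_a(|v_a|-2\omega)_+\le\frac{\omega n}K\log_2n.\tag{10}$$

Each item is listed with probability $K/n$, so $\mathbb E\max_{a\in\mathcal D_t}|v_a|\le L\omega$. Put

$$\kappa_j^2=\frac1n\sum_{u\in U_j}\theta_u^2,\qquad\gamma_j=\kappa_j\omega.$$

Undecided users contribute regret at most $2L\gamma_j$ per trial of batch $j$.

Call a thread *valid* in batch $j$ if $\kappa_jxh_k\ge\epsilon$. For a probe, put $\bar v(g)=g^{\mathsf T}v/|g|$, and call $\mathcal E=q\bar v(g)^2$ its *energy*. Steps 2 and 3 prove the following invariant. If a thread is active in batch $j$ and valid in every batch $i\le j$ with $p_i<1$, then its probe in batch $j$ satisfies

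$$\mathcal E\ge\frac{p_j\,x\,h_k^2}{24L}.\tag{11}$$

We drop the subscripts from $b_j$, $\kappa_j$ and $h_k$. Activity and $\ell_j\ge nK^2$ imply

$$b\ge\frac{\ell_j}{2L^3},\qquad b\epsilon^2\ge\frac{L^9\lambda_jn}2,\qquad b\epsilon\ge\frac{L^3nK}2.\tag{12}$$

For $1/K\le p\le1$, Chernoff's bound shows that $J(p)$ contains at least $\lceil pk\rceil$ items with $|v_a|\ge h$. Also $|J(p)|\ge n/K$, and $n/k=K/x\le pn/x$ because $K^2\le n$. By (4),

$$\frac1{\pi(J(p))}\le2|J(p)|\le\frac{4L\lceil pk\rceil n}k\le\frac{8Lpn}x.\tag{13}$$

**Step 2: the seed.** Put $k_0=\lceil k/K\rceil\le2n/K^2$. By (13), $q\ge x/(4LK)$. By (12) and $x\ge\epsilon$, we have $bq/n\ge L^2/8$, and hence $\nu\ge bx/(32LKn)$.

Extend the block to an infinite i.i.d. sequence, so that $Q(g)$ is defined for all $g$. For fixed $g$, the errors $\xi_u=A_u-\theta_u\bar v(g)$ and $\xi'_u=A'_u-\theta_u\bar v(g)$ are independent, centered and sub-Gaussian with variance proxy $2/\nu$. We have

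$$Q(g)=\kappa^2\bar v(g)^2+\frac{\bar v(g)}n\sum_{u\in U_j}\theta_u(\xi_u+\xi'_u)+\frac1n\sum_{u\in U_j}\xi_u\xi'_u.$$

By the sub-Gaussian and Bernstein inequalities, with probability at least $1-4e^{-y}$ the last two terms have absolute values at most $\kappa|\bar v(g)|\sqrt{8y/(n\nu)}$ and $C(\sqrt{y/n}+y/n)/\nu$. Take $y=k_0L$ and a union bound over at most $(2n)^{k_0}$ vectors. Since $y/n\le2L/K^2$, and $CL/(K\nu)\le\epsilon^2/(8x^2)$ by (12), all $g$ satisfy

$$|Q(g)-\kappa^2\bar v(g)^2|\le\tfrac12\kappa^2\bar v(g)^2+\frac{\epsilon^2}{8x^2}.\tag{14}$$

This does not require validity.

Now suppose the thread is valid. Let $g^*$ carry the signs of $v$ on $k_0$ items of $I$ with $|v_a|\ge h$. Each user's list for $g^*$ has expected length $bq/n\ge\max\{4\nu,L\}$, so by Chernoff's bound $g^*$ is not discarded. By (14), $Q(g^*)\ge\frac38\kappa^2h^2$. Applying (14) to the maximizer gives $\bar v(g)^2\ge h^2/6$. This is (11) with $p_j=1/K$.

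**Step 3: growth.** Put $\mu=q\bar v(g)$. Rewards have second moment at most 2, so for $u\in U_j$,

$$\mathbb EX_u=\mu\theta_u,\qquad\operatorname{Var}X_u\le2nq/b.\tag{15}$$

Likewise, $X^{\mathsf T}\theta/n$ has mean $\mu\kappa^2$ and variance at most $2\kappa^2q/b$. Given $X$, the variable $Y_a$ has mean $v_aX^{\mathsf T}\theta/n$ and variance at most $2\|X\|^2/(nb\pi(J))$. Therefore $Y_a/(\mu\kappa^2)$ has mean $v_a$ and variance at most

$$\frac{2v_a^2}{b\mathcal E\kappa^2}+\frac2{b\pi(J)\kappa^2}\Big(1+\frac{2n}{b\mathcal E\kappa^2}\Big).$$

Validity, (11) and (12) give $b\mathcal E\kappa^2\ge L^8\lambda_jp_jn/48$. With (13), the variance is at most

$$\frac{96v_a^2}{L^8}+\frac{32h^2}{L^8}\Big(\frac{p_{j+1}}{\lambda_j}+\frac{p_{j+1}}{\lambda_j^2p_j}\Big)\le\frac{96(v_a^2+h^2)}{L^8}.$$

Hence $|\hat Y_a/(\mu\kappa^2)-v_a|\le(|v_a|+h)/10$ for all $a\in J$.

At least $\lceil p_{j+1}k\rceil$ items thus have $|\hat Y_a/(\mu\kappa^2)|\ge0.8h$. So every selected item has $|v_a|\ge h/2$ and receives the sign of $\mu v_a$. The new probe has at most $n/K$ items, so (4) gives $q\ge p_{j+1}x/2$. Its energy is at least $p_{j+1}xh^2/8$, which completes the proof of (11).

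**Step 4: undecided users.** By (15), every probe satisfies $|\hat X_u-\mu\theta_u|\le\delta$. The members of each group therefore share the sign of $\theta_u$. A user who remains undecided has $\theta_u^2\le32n/(b\mathcal E)$. If a thread with $k=k^*$ satisfies (11), then $xh^2\ge\omega^2$ yields

$$\gamma_{j+1}^2\le\frac{L^5n}{\ell_jp_j}.\tag{16}$$

Let $\rho=\rho(\ell_1,\dots,\ell_j)$, and let $\epsilon$ be the power of two in $[L^6\rho,2L^6\rho)$. Suppose that $\gamma_{j+1}\ge\epsilon$. Then $(k^*,\epsilon)$ is a thread, and it is valid through batch $j$ because $\kappa_i$ is nonincreasing. The definition of $\rho$ gives $\lambda_j\ge1$ and $\lambda_jp_j\ge1$. Now (16) gives $\gamma_{j+1}^2\le\epsilon^2/L^7$, a contradiction. So undecided users contribute at most $4L^7\rho$ per trial of batch $j+1$.

**Step 5: groups.** For a group $G$, let $f_a=\frac{v_a}n\sum_{u\in G}\theta_u$. Its members share a sign, so its contribution to the regret is the expected gap in $f$ between the best listed item and the item its rule selects.

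We have $|\hat f_a-f_a|\le\delta_a$. This includes new groups, because they are formed without using the common slot. Thus the best item of every list survives, and each survivor has gap at most $4\max_{a\in\mathcal A(\mathcal D)}\delta_a$, with the maximum taken before elimination.

First-order optimality of the design gives $\sum_a\pi'_a/\pi_a\le n$ for every competing rule $\pi'$. Choosing the rule that selects the survivor with smallest $\pi_a$ gives

$$\mathbb E_{\mathcal D}\max_{a\in\mathcal A(\mathcal D)}1/\pi_a\le n.$$

This also holds for a new group. By Jensen's inequality, each group contributes at most $4\sqrt{8n/b_j}$ per trial of batch $j+1$. There are at most $jL^2$ groups, and (12) applies whenever one exists. Their total is at most $16jL^{7/2}\sqrt{n/\ell_j}\le16jL^{7/2}\rho$. ∎

### Proof of Theorem 1

Failure events add $O(1)$ to the regret, and we ignore them.

**Adaptive schedules, lower bound.** Apply Lemma 1 with $j=B-1$ and every $s_i=T$. Then $(T\rho^2/n)^{2B-3}=K$, which gives the left side of (5).

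**Adaptive schedules, upper bound.** Let $B_1=\lceil\log_2\log_2T\rceil+1$ and $T_i=\lceil T(n/T)^{2^{-i}}\rceil$ for $1\le i\le B_1$. These standard lengths sum to at least $T$ and satisfy

$$nK^2\le T_1\le2\sqrt{nT},\qquad T_{i+1}\sqrt{n/T_i}\le2\sqrt{nT}.$$

We first estimate $\gamma=\gamma_1$, using batches of lengths $T_1,T_2,\dots$ and releasing nobody. In each batch, every active thread runs the seed step on $L$ blocks, each with a fresh set $I$. It raises an *alarm* if in most of these runs some undiscarded $g$ has $Q(g)\ge3\epsilon^2/(8x^2)$.

By Step 2 above, a valid active thread raises an alarm. Conversely, by (14), a run that reaches the threshold has $\kappa\max_g|\bar v(g)|\ge\epsilon/(\sqrt6x)$. By (10) and (13),

$$\mathbb E\max_g|\bar v(g)|\le2\omega+\frac{|I|}{nk_0}\cdot\frac{\omega n}K\log_2n\le\frac{L^2\omega}x.$$

If $\gamma\le\epsilon/L^3$, Markov's inequality shows that each run reaches the threshold with probability at most $1/4$. An alarm then has probability at most $e^{-L/8}$, and we count it as a failure.

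Consequently, if batch $i$ has no alarm, then $\gamma<2L^6\sqrt{n/T_i}$, and the next batch costs $\tilde O(\sqrt{nT})$. Stop at the first batch with an alarm. The largest $\epsilon$ among its alarms, denoted $\hat\gamma$, satisfies $\hat\gamma/L^3<\gamma<2\hat\gamma$.

Let $\epsilon$ be the power of two in $(\hat\gamma/(2L^3),\hat\gamma/L^3]$, and put

$$m=\min\{B-2B_1-1,\lceil\ln K\rceil\},\qquad\ell=\big\lceil\max\{nK^2,\ L^{12}K^{1/(2m)}n/\epsilon^2\}\big\rceil.$$

Start Algorithm 1 afresh with $m+1$ batches of length $\ell$, followed by lengths $\max\{\ell,T_i\}$ for $i\le B_1$. In the first $m$ batches, compute the estimates but release nobody. At most $B$ batches are used in total.

Since $\gamma\le\min\{1,4L^3\epsilon\}$ and $nK^2\le\sqrt{nT}$, the first $m+1$ batches cost at most

$$2L\gamma(m+1)\min\{T,\ell\}=\tilde O\big(\sqrt{nT}\,K^{1/(4m)}\big).$$

The thread $(k^*,\epsilon)$ is valid in these batches and has $\lambda_j\ge K^{1/(2m)}$, so $p_{m+1}=1$. For $j\ge m+1$, Eq (16) and Step 5 bound the regret per trial of batch $j+1$ by $\tilde O(\sqrt{n/\ell_j})$. Each remaining batch therefore costs $\tilde O(\sqrt{nT})$. This proves (5).

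**Fixed schedules, lower bound.** We use the identity

$$\int_0^F\Big(\frac2F-\frac1y\Big)_+dy=1-\ln2=\frac1{4\alpha}\qquad(F>0).\tag{17}$$

Put $R=\sqrt{nT}K^{\alpha/B}$ and $s_i=(R^2/n)K^{-2\alpha/i}$. Then $s_B=T$, and $s_1\ge R\ge nK$ because $R/n\ge K^2$. Let $j+1$ be the first index with $t_{j+1}\ge s_{j+1}$.

If $j=0$, the second claim of Lemma 1 gives regret at least $cR$. Otherwise, since the integrand in (17) is nondecreasing,

$$\log_K\Phi(R/s_{j+1})\le4\alpha\sum_{i\le j}\Big(\frac2{j+1}-\frac1i\Big)_+\le1.$$

So $\rho(s_1,\dots,s_j)\ge R/s_{j+1}$, and Lemma 1 gives regret at least $cR/L$.

**Fixed schedules, upper bound.** For each integer $i$, let $y_i>0$ solve $y_i+5\ln y_i=i$. The increments of this sequence increase, and $y_i\le e^{i/5}$ and $y_i<2y_{i-1}$. Put

$$i_0=\lceil5\ln(2\ln T)\rceil,\qquad m=\min\{B-i_0-1,\lceil\ln T\rceil\},\qquad R=\sqrt{nT}K^{\alpha/y_m}.$$

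Since $y_m\ge y_1=1$, we have $R\le T$. Index the batches by $-i_0\le i\le m$, and give them lengths

$$\ell_i=\lceil\max\{nK^2,s_i\}\rceil,\qquad s_i=(R^2/n)K^{-2\alpha/y_i}.$$

They cover the horizon because $s_m=T$.

A batch with $s_j\le R$ costs $O(R)$. This includes the first, since $K^{2\alpha/y_{-i_0}}\ge T^2$.

If $s_j>R$, then $K^{2\alpha/y_j}<T$, so $y_{-i_0}\le y_j/2$. Let $\phi(y)=(2/y_j-1/y)_+$, which is at most $1/y_j$ for $y\le y_j$, and let $\Delta=y_j-y_{j-1}$. The equation $1=\Delta+5\ln(y_j/y_{j-1})$ gives $1/\Delta\ge1+5/y_j$. All earlier increments are at most $\Delta$, so (17) gives

$$\sum_{i<j}\phi(y_i)\ge\frac1{4\alpha\Delta}-\frac1{y_j}.$$

For the lengths preceding batch $j$, it follows that

$$\log_K\Phi(R/s_j)\ge2\alpha\Big(2\sum_{i<j}\phi(y_i)-\phi(y_{j-1})\Big)\ge\frac1\Delta-\frac{6\alpha}{y_j}\ge1,$$

because $6\alpha<5$. Their resolution is thus at most $R/s_j$, and by Lemma 2 batch $j$ costs $\tilde O(R)$.

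There are $O(\ln T)$ batches. If $m=\lceil\ln T\rceil$, then $y_m\ge m/6$ and $R=O(\sqrt{nT})$. Otherwise $y_m\ge m-5\ln m\ge B-O(\ln\ln T)$. This proves (6).

**The doubling schedule.** For a positive integer $y$, we have $y+2\sum_{i\ge1}(y-i)_+=y^2$.

For the lower bound, take $j+1=\lfloor\log_2T\rfloor$, $s_i=\max\{2^i,nK\}$, $y=\lfloor\sqrt{\log_2K}\rfloor$ and $\epsilon^2=2^{y-j}n$. Terms with $s_i=nK$ contribute a factor 1 to (2), since $K\epsilon^2\le4nK^2/T\le1$. Hence $\Phi(\epsilon)\le2^{y^2}\le K$, and Lemma 1 gives regret at least $c\sqrt{2^ynT}/L$.

For the upper bound, let $\ell_1$ be the power of two in $[nK^2,2nK^2)$. Ignoring earlier updates gives the lengths $\ell_1,\ell_1,2\ell_1,4\ell_1,\dots$. The first batch costs $O(\sqrt{nT})$. Put $y=\lceil\sqrt{\log_2K}\rceil$.

If $\ell_j\ge2^y\ell_1$, then $\Phi(\sqrt{2^yn/\ell_j})\ge2^{y^2}\ge K$, so batch $j+1$ costs $\tilde O(\sqrt{2^yn\ell_j})$. Otherwise we use $\rho\le\sqrt{nK/\ell_j}$, and it costs $\tilde O(\sqrt{2^yn^2K^3})$. Both are $\tilde O(\sqrt{2^ynT})$, which proves (7). ∎
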